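# Self-regularisation in limited-angle emission tomography for sources of dimension less than d − 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider emission tomography in $\mathbb R^d$ with Poisson data and no background radiation. The directions of the observed lines have a known bounded density, whose support may be an arbitrarily narrow window. If the unknown support of the source satisfies an Assouad-type covering condition with exponent $s<d-1$, the minimax rate in the bounded Lipschitz metric is the same as for directly observed emission points, up to a logarithm when $s=2$. If also $s<2$, the rate is parametric, and the empirical measure of the unobserved emission points can be recovered with an error of smaller order. For windows that omit a band around a great subsphere, the threshold $d-1$ is sharp, and above it the rate is at best logarithmic. For $s<d-1$ we also prove that a posterior distribution with no smoothing contracts at the minimax rate, up to a logarithm, on a pixel grid, and at a polynomial rate in the continuum when the lines are slightly blurred.

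## 1 Introduction

### 1.1 Emission tomography as an ill-posed inverse problem

In emission tomography, a source $\mu$ produces emissions at the points of a Poisson process with intensity $\mu/\tau$, where $1/\tau$ is the exposure. For each emission the scanner records a line through it with a random direction, but not the position on the line (Shepp and Vardi, 1982; Green, 1990). The mean of the data is the X-ray transform $A\mu$, and the aim is to recover $\mu$ as $\tau\to0$.

When all directions are recorded, the problem is mildly ill-posed. Its minimax rates over smoothness classes are polynomial, and slower than those for directly observed emission points (Johnstone and Silverman, 1990; Cavalier and Koo, 2002). When the directions are confined to a narrow window, the problem is severely ill-posed (Davison, 1983), and some singularities of the source produce no singularity in the data (Quinto, 1993). Only logarithmic rates are then expected.

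### 1.2 Self-regularisation and rates of convergence

Motivated by this example, Bochkina (2012) studied posterior consistency in inverse problems with non-Gaussian noise. In a sequence model with independent Poisson coefficients, she found that an ill-posed problem can be solved at the parametric rate, because the noise is small where the signal is small. She called this *self-regularisation*, and asked whether it arises in practice and what the minimax rates are. The sequence model does not describe a scanner, since the coefficients of a Poisson process in the singular basis of the X-ray transform are not independent Poisson variables.

Bochkina and Rodrigues (2019) obtained minimax rates and self-regularisation for Gaussian noise whose covariance has decaying eigenvalues. Bochkina and Green (2014) analysed the posterior distribution in tomography with empty pixels, in fixed dimension. The rates for Poisson inverse problems in Antoniadis and Bigot (2006) and Werner and Hohage (2012) rest on smoothness or source conditions. For sources that are measures, Terzioglu and Murray (2026) prove Hölder-type stability estimates for the $k$-plane transform. The preprint *Sharp stability for restricted Cramér–Wold projections* (2026) treats minimax estimation of a probability measure on a ball from limited-angle one-dimensional projections.

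Three other lines of work are related to ours.

- With direct observations, the rate in transport metrics depends on the dimension of the support (Dudley, 1969; Weed and Bach, 2019).
- Positivity and sparsity can stabilise an inverse problem (Donoho et al., 1992; Slawski and Hein, 2013). Raginsky et al. (2011) combine $\ell^1$ stability with Poisson noise for expander matrices.
- For a measure on a compact set of Assouad dimension less than $k$, Barański et al. (2023) show that almost every projection of rank $k$ is injective on a set of full measure, with a pointwise Hölder inverse.

The last result is the closest geometrically. The inverse there depends on the support, which here is unknown, and each direction here is used for only one emission.

### 1.3 Main results of the paper

**Summary.** We show that self-regularisation occurs in emission tomography, even when the operator is severely ill-posed, and we find the dimension at which it stops. Throughout, the directions have a known bounded density and there is no background radiation.

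**Sources.** The source is an arbitrary measure of mass at most one on an unknown set in the unit cube. We assume only that the set satisfies a covering condition with exponent $s$ at all scales (Definition 1). For example, a finite union of regular curves has $s=1$. The loss is the bounded Lipschitz distance.

**Main result.** If $s<d-1$, the minimax rate is $\tau^{1/\max(2,s)}$, up to a logarithm when $s=2$ (Theorem 1). This is the rate for directly observed emission points, however narrow the window of directions. If $s<\min(2,d-1)$, the empirical measure of the emission points can be recovered from the lines with error $o(\sqrt\tau)$, by an estimator that does not use $s$ (Theorem 2). To first order, nothing is lost by observing lines instead of points.

**Critical dimension.** Suppose that the window omits a band around a great subsphere. For $s>d-1$ and a large enough covering constant, no estimator converges faster than a power of $1/\log(1/\tau)$. For $s=d-1$, no polynomial rate holds for all values of the covering constant (Theorem 5).

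**Posterior distribution.** Consider a grid of $p$ pixels, of which $N$ are active and satisfy the covering condition with $s<d-1$. Independent gamma priors give the Ky Fan rate $[\tau N\log(p/\tau)]^{1/2}$ in $\ell^1$, which is minimax up to the logarithm (Theorem 3). In the continuum, with slightly blurred lines, a fixed gamma process prior gives a polynomial rate for every $s<d-1$. For regular curves in $\mathbb R^3$ this rate is parametric up to logarithms (Theorem 4).

**Method.** The key step is an exact local inversion formula for polynomials, valid on the support (Lemma 2). Inside a thin slab around a random two-dimensional plane, the shadow of the support has gaps. The lines between two gaps meet only a bounded part of the support, which can therefore be treated in isolation. The instability of limited-angle inversion is then incurred on a bounded number of pixels, and it costs the same constant at every scale.

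Sections 2 and 3 define the model and the distances. Section 4 contains the minimax results and Section 5 the results on posterior distributions. Section 6 treats $s\ge d-1$, and Section 7 discusses limitations. The proofs are in the appendix.

## 2 Model formulation

### 2.1 Observations

Let $d\ge2$ and $D=[0,1]^d$, and let $\sigma$ be the uniform distribution on the unit sphere. The directions have a known distribution $\pi$ satisfying

$$\varpi=d\pi/d\sigma\le\Lambda<\infty. \tag{1}$$

No smoothness or lower bound is required of $\varpi$.

Let $P_\theta$ be the orthogonal projection onto $\theta^\perp$, and let $\ell(u,\theta)=(\theta,P_\theta u)$ be the line through $u$ with direction $\theta$. The emission points $U_i$ form a Poisson process on $D$ with intensity $\mu/\tau$. The directions $\theta_i\sim\pi$ are independent of each other and of the points. We observe the lines $\ell_i=\ell(U_i,\theta_i)$, and write

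$$Y=\tau\sum_i\delta_{\ell_i},\qquad \mu_\tau=\tau\sum_i\delta_{U_i}.$$

Thus $Y$ is observed and $\mu_\tau$ is not.

We write $h(\phi)=\int\phi\,dh$. For a bounded Borel function $\psi$ on lines, put

$$A^*\psi(u)=\int\psi(\ell(u,\theta))\,\pi(d\theta),\qquad A\mu(\psi)=\mu(A^*\psi).$$

Then $\mathbb EY=A\mu$. The operator $A^*$ commutes with translations and dilations.

### 2.2 Thin sources

For $k\in\mathbb Z^d$ let $Q_k=k+[0,1)^d$, and for $S\subset\mathbb Z^d$ let $\Omega(S)=\bigcup_{k\in S}Q_k$. For $T\subset D$ and $j\ge0$ let

$$S_j(T)=\{k\in\mathbb Z^d:\ 2^{-j}Q_k\cap T\neq\emptyset\}.$$

**Definition 1.** Let $0<s\le d$ and $L\geq1$. A finite set $S\subset\mathbb Z^d$ is *$(s,L)$-thin* if each ball of radius $r\ge1$ contains at most $Lr^s$ of its points. A set $T\subset D$ is $(s,L)$-thin if all the sets $S_j(T)$ are. We denote by $\mathcal M(s,L)$ the class of nonnegative measures on $D$ of mass at most one whose support is $(s,L)$-thin.

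Up to a constant factor in $L$, this is the covering condition that defines the Assouad dimension. For a suitable $L$ it holds for compact $s$-dimensional $C^1$ submanifolds, for self-similar Cantor sets of dimension $s$, and for finite unions of these. The exponents add under Cartesian products. For large $L$, the class $\mathcal M(d,L)$ contains all measures of mass at most one.

Unless we say otherwise, $c$ and $C$ denote positive constants that depend only on $d,s,L,\Lambda$. All statements are for $0<\tau\le\tau_0$, with $\tau_0$ small and depending only on $d$.

## 3 Distances

The bounded Lipschitz norm of a signed measure is

$$\|h\|_{\rm BL}=\sup\{h(\phi):\ |\phi|\le1,\ {\rm Lip}(\phi)\le1\}.$$

For probability measures on $D$, the corresponding distance is equivalent to the Wasserstein distance $W_1$. We write $\|h\|_{\rm TV}$ for the total mass of $|h|$. The minimax risk is

$$\mathcal R_\tau(s,L)=\inf_{\hat\mu}\ \sup_{\mu\in\mathcal M(s,L)}\mathbb E\|\hat\mu(Y)-\mu\|_{\rm BL}.$$

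It will be compared with the classical rate for $\mathbb E\|\mu_\tau-\mu\|_{\rm BL}$, namely

$$\varepsilon_s(\tau)=\begin{cases}\tau^{1/2},&s<2,\\ \tau^{1/2}\log(1/\tau),&s=2,\\ \tau^{1/s},&s>2.\end{cases}$$

On a grid we follow Bochkina (2012) and use the Ky Fan metric. The Ky Fan distance $\rho_{\rm K}(\Pi(\cdot\mid Y),\delta_x)$ is the infimum of those $\varepsilon$ for which the Prokhorov distance between $\Pi(\cdot\mid Y)$ and $\delta_x$ exceeds $\varepsilon$ with probability less than $\varepsilon$. We take $\ell^1$ as the underlying norm. This distance is at most one, and Markov's inequality gives

$$\rho_{\rm K}(\Pi(\cdot\mid Y),\delta_x)\le\max\Big\{t,\ \big[\mathbb E\,\Pi(z:\|z-x\|_1\ge t\mid Y)\big]^{1/2}\Big\},\qquad t>0. \tag{2}$$

Finally, for $\phi\in C^2(\mathbb R^d)$ we measure size at scale $2^{-j}$ by

$$|\phi|_j=\max_{|\alpha|\le2}\ 2^{-j|\alpha|}\sup|\partial^\alpha\phi|.$$

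## 4 Rates of convergence for thin sources

### 4.1 Local inversion

In this subsection (1) holds and $S$ is $(s,L)$-thin with $s<d-1$. The first lemma says that a line through a given point rarely meets a distant part of $\Omega(S)$.

**Lemma 1.** *For $u\in\mathbb R^d$ and $r\ge1$,*

$$\pi\{\theta:\ \ell(u,\theta)\text{ meets }\Omega(S)\setminus B(u,r)\}\le Cr^{-(d-1-s)}.$$

Fix an integer $R_0$ at which this bound is at most $1/2$. Let $S^+$ be the set of lattice points within $\ell^\infty$ distance $R_0$ of $S$. Then $S^+$ is $(s,C)$-thin, $|S^+|\le C|S|$, and

$$\pi\{\theta:\ \ell(u,\theta)\text{ misses }\Omega(S)\}\ge1/2\qquad\text{for }u\notin\Omega(S^+). \tag{3}$$

The second lemma is the local inversion formula.

**Lemma 2.** *There are constants $R,c,C$ and smooth functions $w_k\ge0$, $k\in S$, such that $w_k$ is supported in $B(k,R)$, $|w_k|_0\le C$, $w_k\ge c$ on $Q_k$, and the following holds. For each $k\in S$ and each polynomial $P$ of degree at most $n$, there is a Borel function $\psi$ with*

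$$A^*\psi=w_kP\ \text{ on }\Omega(S),\qquad |\psi|\le C_n\sup_{B(k,R)}|P|,$$

*which vanishes on every line that meets $\Omega(S)\setminus B(k,R)$. The constant $C_n$ depends only on $n,d,s,L,\Lambda$.*

Adding up these formulae inverts $A^*$ on $\Omega(S)$, up to a small remainder at a finer scale.

**Proposition 1.** *There is a constant $b_0$ such that for each integer $b\ge b_0$ there is a family $\Psi(S)$ of at most $\exp(C_b|S|)$ functions, each bounded by $C_b$, with the following property. Every $\phi$ with $|\phi|_0\le1$ can be written as*

$$\phi=A^*\psi+r\ \text{ on }\Omega(S),\qquad \psi\in\Psi(S),\quad |r|_b\le2^{-b-1}.$$

*The constant $C_b$ depends only on $b,d,s,L,\Lambda$.*

By dilation, the same holds on $2^{-j}\Omega(S)$ for $|\phi|_j\le1$, with $|r|_{j+b}\le2^{-b-1}$ and the same constants.

### 4.2 Rates of convergence

**Theorem 1.** *Assume (1), and let $0<s<d-1$. Then*

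$$\mathcal R_\tau(s,L)\le C\varepsilon_s(\tau).$$

*If $L\ge L_0(d,s)$, then $\mathcal R_\tau(s,L)\ge c\,\tau^{1/\max(2,s)}$. This lower bound remains true if the emission points are observed.*

In the parametric range, the two experiments agree more closely than in rate.

**Theorem 2.** *Assume (1). There is an estimator $\hat\mu$, depending only on $Y$, $\tau$ and $\pi$, such that for every $s<\min(2,d-1)$ and every $L$,*

$$\sup_{\mu\in\mathcal M(s,L)}\mathbb E\|\hat\mu-\mu_\tau\|_{\rm BL}=o(\sqrt\tau)\qquad\text{as }\tau\to0.$$

The central limit theorem for $\mu_\tau$ now gives the following.

**Corollary 1.** *For $\mu$ as in Theorem 2 and every Lipschitz function $\phi$, the variable $\tau^{-1/2}(\hat\mu-\mu)(\phi)$ converges in distribution to $\mathcal N(0,\mu(\phi^2))$.*

This is the limit under direct observation, and it does not involve $\pi$. For $d=2$ and $d=3$, Theorem 2 covers the whole range $s<d-1$.

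## 5 Consistency of the posterior distribution

### 5.1 Discretisation on a grid

Let $G=\{0,\dots,K-1\}^d$ and $p=K^d$. We identify $x\in[0,\infty)^G$ with the source that spreads mass $x_k$ uniformly over the pixel $K^{-1}Q_k$. If $a_k(\ell)$ is the length of $\ell$ inside this pixel, the likelihood of $z\in[0,\infty)^G$ is proportional to

$$e^{-\|z\|_1/\tau}\prod_i\sum_{k\in G}z_ka_k(\ell_i).$$

**Theorem 3.** *Assume (1). Let $S\subset G$ be $(s,L)$-thin with $s<d-1$ and $N=|S|\ge1$. Let the true image $x\ge0$ vanish outside $S$, with $\|x\|_1\le1$.*

1. *For every $z\in[0,\infty)^G$, we have $\|z-x\|_1\le C\|Az-Ax\|_{\rm TV}$.*

2. *Let $\Pi$ be any prior probability distribution on $[0,\infty)^G$, and put*
$$\Delta=N+\log(1/\tau)-\log\Pi\{z:\ z\ge x,\ \|z-x\|_1\le2\tau N\}.$$
*Then $\rho_{\rm K}(\Pi(\cdot\mid Y),\delta_x)\le C\sqrt{\tau\Delta}$. If under $\Pi$ the coordinates are independent gamma variables with shape $1/p$ and rate one, then*
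$$\rho_{\rm K}(\Pi(\cdot\mid Y),\delta_x)\le C\,[\tau N\log(p/\tau)]^{1/2}.$$

3. *The minimax $\ell^1$ risk over such $x$ is at least $c\min\{1,(\tau N)^{1/2}\}$, even if $S$ is known and the emission points are observed.*

The constants do not depend on the grid. Part 1 says that the exact problem is well-posed at a thin image, with only positivity required of the competitor $z$. The gamma prior involves no smoothing and no knowledge of $S$, $s$, $L$ or $\tau$. The bounds of Bochkina (2012) require the limit point to be interior or zero, whereas here the image typically has both positive and zero coordinates.

### 5.2 Gamma process prior

We return to arbitrary $\mu\in\mathcal M(s,L)$. To obtain a likelihood, we use lines recorded at a known resolution $\delta$:

$$\tilde\ell_i=\ell(U_i+\delta\xi_i,\theta_i),\qquad \xi_i\sim\mathcal N(0,I_d)\ \text{independent}.$$

We denote these data by $\tilde Y$. They can be generated from $Y$ by perturbing the offsets of the lines.

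Let $\Pi$ be the gamma process on $D$, under which disjoint sets have independent gamma masses, with shape equal to their volume and rate one. Priors of this type were used for inverse problems by Wolpert and Ickstadt (2004). We compare $\Pi(\cdot\mid\tilde Y)$ with the posterior $\Pi(\cdot\mid\mu_\tau)$ given the emission points. For two laws on measures, let $\mathcal W$ be the infimum of $\mathbb E\|\nu-\nu'\|_{\rm BL}$ over their couplings.

**Theorem 4.** *Assume (1). Let $s<d-1$, $\gamma=\min(1,d-1-s)$ and $\tau\le\delta\le1$, and put*

$$r_{\tau,\delta}=(\delta^\gamma+\tau\delta^{-s})\,[\log(1/\tau)]^{d+1}.$$

*Then, for all $\mu\in\mathcal M(s,L)$,*

$$\mathbb E\,\mathcal W\big(\Pi(\cdot\mid\tilde Y),\Pi(\cdot\mid\mu_\tau)\big)\le Cr_{\tau,\delta},\qquad \mathbb E\int\|\nu-\mu\|_{\rm BL}\,\Pi(d\nu\mid\tilde Y)\le C[\varepsilon_s(\tau)+r_{\tau,\delta}].$$

With $\delta=\tau^{1/(s+\gamma)}$, the quantity $r_{\tau,\delta}$ is of order $\tau^{\gamma/(s+\gamma)}$ up to logarithms.

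**Examples.**

1. For a source on a finite union of regular curves in $\mathbb R^3$, we have $s=\gamma=1$. The posterior contracts at the rate $\tau^{1/2}[\log(1/\tau)]^4$.
2. If $d\ge3$ and $s<1$, or if $d=2$ and $s<1/2$, the posterior contracts at the rate $\tau^{1/2}$. It also lies within $o(\sqrt\tau)$ of the posterior given the emission points.

## 6 Convergence rate at and above the critical dimension

Suppose that, for some unit vector $e$ and some $c_0>0$,

$$\pi\{\theta:\ |\theta\cdot e|\ge c_0\}=1. \tag{4}$$

In the plane, this means that an interval of orientations is missing.

**Theorem 5.** *Assume (4). The following bounds hold, with constants that may also depend on $c_0$.*

1. *If $d-1<s\le d$ and $L\ge L_0(d,s,c_0)$, then*
$$\mathcal R_\tau(s,L)\ge c\,[\log(1/\tau)]^{-1/(s-d+1)}.$$
2. *If $m\ge1$ is an integer and $L\ge L_0(d)\,m$, then $\mathcal R_\tau(d-1,L)\ge c\,m^{-1}\tau^{1/m}$.*

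Together with Theorem 1, this gives a dichotomy.

**Corollary 2.** *Let $d\in\{2,3\}$, and assume (1) and (4). Then $\mathcal R_\tau(s,L)=O(\sqrt\tau)$ for every $L$ if and only if $s<d-1$.*

## 7 Discussion

In the sequence model of Bochkina (2012), the variance of the noise decays along the singular basis. The mechanism here is a spatial counterpart. A line that misses the source carries neither signal nor noise, and below dimension $d-1$ such lines separate the problem into local ones. The classes and the loss differ from hers: we restrict the support rather than the coefficients, and in the continuum we use a metric that makes sense for singular measures.

The results have several limitations.

- The constants are not explicit. They should be expected to be very large for a narrow window or for $s$ near $d-1$.
- The estimators of Theorems 1 and 2 search over large finite sets, and are not proposed as algorithms.
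- In the continuum, we have shown that the gamma process posterior is optimal up to logarithms only for $s\le\min(1,d-1-s)$. We do not know whether it is optimal for all $s<d-1$.
- Background counts, attenuation and windows that vary with position are not covered.

## A Appendix: proofs

Put $\kappa=d-1-s$. We use three standard facts. The first is Bernstein's inequality for Poisson processes: if $|\psi|\le H$, then

$$\mathbb P\{\pm(Y-A\mu)(\psi)\ge t\}\le\exp\Big\{-\frac{t^2}{2\tau(H^2\mu(D)+Ht)}\Big\}. \tag{5}$$

The second is the bound for spherical caps,

$$\sigma\{\theta:\ |P_\theta v|\le t\}\le C(t/|v|)^{d-1}. \tag{6}$$

The third is that Poisson processes with intensities $F/\tau$ and $F'/\tau$ can be coupled so that they differ with probability at most $\|F-F'\|_{\rm TV}/\tau$.

### A.1 Proofs of the results in Section 4.1

**Proof of Lemma 1.** By (1) and (6), the line meets $Q_k$ with probability at most $C(1+|k-u|)^{1-d}$. The points of $S$ with $t\le1+|k-u|<2t$ therefore contribute at most $Ct^{-\kappa}$. Sum over dyadic $t\ge cr$. ∎

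**Proof of Lemma 2.** Translate so that $k=0$, and put $a=\sqrt d$. Replacing $s$ by $\max(s,d-3/2)$, we may assume that $0<\kappa<1$.

Let $V$ be a uniformly distributed two-dimensional subspace, and let $(\theta,\omega)$ be a uniformly distributed orthonormal basis of $V$. Then $\theta\sim\sigma$. In this proof, probabilities and expectations refer to $(V,\theta,\omega)$.

Let $t(u)=u\cdot\omega$, and let $z(u)$ be the projection of $u$ onto $V^\perp$, so that $z=0$ if $d=2$. Both functions are constant along lines with direction $\theta$.

*Step 1: gaps in the shadow.* For an integer $m$, let $\rho=8am$ and

$$I=\{j\in S:\ |z(j)|\le3a,\ |t(j)|\le\rho\}.$$

For $j\ne0$,

$$\mathbb P(j\in I)\le C|j|^{2-d}\min(1,\rho/|j|).$$

This is trivial for $|j|<6a$. Otherwise, the condition on $z(j)$ has probability at most $C|j|^{2-d}$. It forces the projection of $j$ onto $V$ to have length at least $|j|/2$. Given $V$, the condition on $t(j)$ then has probability at most $C\min(1,\rho/|j|)$.

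Summing over dyadic shells gives, for $R_1\ge1$,

$$\mathbb E|I|\le1+C\sum_{r=1,2,4,\dots}r^{1-\kappa}\min(1,\rho/r)\le C\rho^{1-\kappa},\qquad \mathbb E|I\setminus B(0,R_1)|\le C\rho R_1^{-\kappa}.$$

By (1), the set $\Theta=\{\varpi\ge1/2\}$ has $\sigma(\Theta)\ge1/(2\Lambda)$. By Markov's inequality, we can choose first $m$ and then $R_1$, depending only on $d,s,L,\Lambda$, so that the event

$$\mathcal G=\{\theta\in\Theta,\ |I|<m,\ I\subset B(0,R_1)\}$$

has probability at least $1/(4\Lambda)$.

Divide $(0,\rho)$ into $m$ open intervals of length $8a$. On $\mathcal G$, at least one of them contains no $t(j)$ with $j\in I$. Let $t_+$ be the midpoint of the first such interval, and define $t_-\in(-\rho,0)$ in the same way. Put

$$\Gamma=\{j\in I:\ t_-<t(j)<t_+\}.$$

This set contains $0$ and is one of a bounded number of subsets of $\mathbb Z^d\cap B(0,R_1)$. Hence there are a nonrandom set $\Gamma_0$ and a constant $c_1>0$ such that $\mathcal H=\mathcal G\cap\{\Gamma=\Gamma_0\}$ has probability at least $2c_1$. It follows that

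$$\mathcal V=\{V:\ \mathbb P(\mathcal H\mid V)\ge c_1\}$$

has probability at least $c_1$.

*Step 2: isolating $\Gamma_0$.* Take smooth functions $\chi$ and $\zeta$, with values in $[0,1]$ and derivatives up to order two bounded by $C$, as follows. The function $\chi$ equals one on $\Omega(\Gamma_0)$ and vanishes at distance $a$ or more from this set. The function $\zeta$ is radial, equals one on $B(0,a)$ and vanishes outside $B(0,2a)$.

We claim that on $\mathcal H$, for every $u\in\Omega(S)$ with $\zeta(z(u))\neq0$,

$$\mathbf 1\{t_-<t(u)<t_+\}=\mathbf 1\{u\in\Omega(\Gamma_0)\}=\chi(u). \tag{7}$$

Let $u\in Q_j$ with $j\in S$, so that $|z(j)|\le3a$. Then $t(j)$ is at distance at least $4a$ from both $t_-$ and $t_+$. For $j\in I$ this holds by construction. For $j\notin I$ it holds because $|t(j)|>\rho\ge|t_\pm|+4a$.

It follows that $t$ takes values in $[t_-+3a,\,t_+-3a]$ on $\Omega(\Gamma_0)$, which gives (7) for $j\in\Gamma_0$. If $j\notin\Gamma_0$, then $t(u)\notin(t_--3a,\,t_++3a)$, so $u$ is at distance at least $6a$ from $\Omega(\Gamma_0)$. All three terms in (7) then vanish.

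*Step 3: ridge polynomials.* We represent $P$ as an average of ridge polynomials, a classical device in tomography (Logan and Shepp, 1975), using only the directions allowed by $\mathcal H$.

Fix $V\in\mathcal V$. Let $H_i$ be the space of homogeneous polynomials of degree $i$ on $V$, with the inner product whose reproducing kernel is $(v\cdot v')^i$. Define an operator on $H_i$ by

$$M_iq(v)=\mathbb E[\mathbf 1_{\mathcal H}\,q(\omega)(v\cdot\omega)^i\mid V].$$

Then $\langle M_iq,q\rangle=\mathbb E[\mathbf 1_{\mathcal H}\,q(\omega)^2\mid V]$.

A nonzero $q\in H_i$ has finitely many zeros on the unit circle. By compactness, there is $\eta_i>0$, depending only on $i$ and $c_1$, such that $\mathbb P(|q(\omega)|\le\eta_i\mid V)\le c_1/2$ whenever $\|q\|=1$. Thus $M_i$ is invertible, with $\|M_i^{-1}\|\le2/(c_1\eta_i^2)$.

For $v\in V$ and $z\in V^\perp$, write $P(v+z)=\sum_{i\le n}P_{i,z}(v)$ with $P_{i,z}\in H_i$. Put

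$$g(u)=\sum_{i\le n}(M_i^{-1}P_{i,z(u)})(\omega)\;t(u)^i.$$

Then

$$\mathbb E[\mathbf 1_{\mathcal H}\,g(u)\mid V]=P(u)\qquad\text{for all }u. \tag{8}$$

Let $R=R_1+3a$. If $|t(u)|\le\rho$ and $|z(u)|\le2a$, then $|g(u)|\le C_n\sup_{B(0,R)}|P|$.

*Step 4: the function $\psi$.* Put $\psi=0$ for $\theta\notin\Theta$. For $\theta\in\Theta$ put

$$\psi(\ell(u,\theta))=\frac1{\varpi(\theta)}\,\mathbb E\big[\mathbf 1_{\mathcal H}\,\mathbf 1_{\mathcal V}(V)\,\zeta(z(u))\,\mathbf 1\{t_-<t(u)<t_+\}\,g(u)\ \big|\ \theta\big].$$

The conditional expectation is an average over $\omega$ in the unit sphere of $\theta^\perp$. The right side depends on $u$ only through $P_\theta u$, so $\psi$ is well defined, and it has the stated bound.

By (7), $\psi$ vanishes on lines that meet $\Omega(S)\setminus\Omega(\Gamma_0)$. By (7) and (8), for $u\in\Omega(S)$,

$$A^*\psi(u)=w_0(u)P(u),\qquad\text{where}\quad w_0(u)=\chi(u)\,\mathbb E[\mathbf 1_{\mathcal V}(V)\,\zeta(z(u))].$$

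The function $w_0$ is smooth, does not depend on $P$ and is supported in $B(0,R)$. It satisfies $|w_0|_0\le C$, and $w_0\ge c_1$ on $Q_0$. ∎

**Proof of Proposition 1.** The function $w=\sum_{k\in S}w_k$ satisfies $|w|_0\le C$, and $w\ge c$ on $\Omega(S)$. Take a smooth function $\iota$ on $\mathbb R$ with $\iota(x)=1/x$ for $x\ge c$, and put $f=\phi\,\iota(w)$. Then $|f|_0\le C$, and $\phi=\sum_kw_kf$ on $\Omega(S)$.

Let $f_b$ be the convolution of $f$ with a smooth, even, compactly supported probability kernel at scale $2^{-b}$. Taylor's formula gives $|f-f_b|_b\le C4^{-b}$.

On the closed ball $\bar B(0,R)$, the functions $f_b(k+\cdot)$ lie in a bounded subset of $C^3$ that does not depend on $k$, $\phi$ or $S$. This subset is precompact in $C^2$, where polynomials are dense. Hence there is a fixed finite set $\mathcal P_b$ of polynomials such that each $f_b(k+\cdot)$ is within $4^{-b}$ of some $P_k\in\mathcal P_b$ in $C^2(\bar B(0,R))$.

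Put

$$r=\sum_{k\in S}w_k\,[f-P_k(\cdot-k)].$$

The supports of the $w_k$ have bounded overlap, so $|r|_b\le C4^{-b}$ with $C$ independent of $b$. This is at most $2^{-b-1}$ for $b\ge b_0$.

Let $\psi_k$ be given by Lemma 2 for the polynomial $P_k(\cdot-k)$. Set $\psi=\sum_k\psi_k$ on lines that meet $\Omega(S)$, and $\psi=0$ on other lines. Then $\phi=A^*\psi+r$ on $\Omega(S)$. On a line through $u\in\Omega(S)$, only the terms with $|k-u|\le R$ can be nonzero, so $|\psi|\le C_b$. There are at most $|\mathcal P_b|^{|S|}$ such functions. ∎

### A.2 Proofs of the results in Section 4.2

For an integer $J\ge0$ define

$$\|h\|_{(J)}=\sup\{h(\phi):\ |\phi|\le2^{-J},\ {\rm Lip}(\phi)\le1\},\qquad \varepsilon_{s,J}=\sum_{j\ge J}2^{-j}\min\{1,(\tau2^{js})^{1/2}\}.$$

Then $\|\cdot\|_{(0)}=\|\cdot\|_{\rm BL}$ and $\varepsilon_{s,0}\le C\varepsilon_s(\tau)$. For $s<2$ we have $\varepsilon_{s,J}\le C2^{-J(1-s/2)}\sqrt\tau$.

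Approximating $\phi$ by step functions on dyadic cubes gives

$$\|h\|_{(J)}\le C\sum_{j\ge J}2^{-j}\sum_k|h(2^{-j}Q_k)|.$$

A measure $\mu\in\mathcal M(s,L)$ charges at most $C2^{js}$ cubes of level $j$, and ${\rm Var}\,\mu_\tau(Q)=\tau\mu(Q)$. The Cauchy–Schwarz inequality therefore gives the classical bound

$$\mathbb E\|\mu_\tau-\mu\|_{(J)}\le C\varepsilon_{s,J}. \tag{9}$$

The next proposition obtains the same bound from the lines.

**Proposition 2.** *Assume (1), and let $s<d-1$. For each $J\ge0$ there is an estimator $\tilde\mu_J$ with*

$$\sup_{\mu\in\mathcal M(s,L)}\mathbb E\|\tilde\mu_J-\mu\|_{(J)}\le C\varepsilon_{s,J},$$

*where $C$ does not depend on $J$.*

**Proof.** Consider the sets $S_j(T)$ as $T$ ranges over the $(s,2L)$-thin subsets of $D$. Each has at most $C2^{js}$ points. The cubes of $S_{i+1}(T)$ are among the dyadic children of the cubes of $S_i(T)$. The number of possible sets $S_j(T)$ is therefore at most $\exp(C\sum_{i\le j}2^{is})\le\exp(C2^{js})$.

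Fix $b$ as in Proposition 1, for the parameters $(s,2L)$. Let $\Psi_j$ be the union of the families $\Psi(S_j(T))$, dilated to scale $2^{-j}$. Its members are bounded by $C$, and $\log|\Psi_j|\le C2^{js}$.

For a signed measure $F$ on lines and a signed measure $h$ on $D$, put

$$n_j(F)=\min\Big\{2,\max_{\psi\in\Psi_j}|F(\psi)|\Big\},\qquad \Phi_J(F)=\sum_{j\ge J}2^{-j}n_j(F),\qquad e_j(h)=\sup_{|\phi|_j\le1}h(\phi).$$

Let $h=\nu-\mu$ with $\mu,\nu\in\mathcal M(s,L)$. Its support is $(s,2L)$-thin, and $e_j(h)\le2$. Proposition 1 gives

$$e_j(h)\le n_j(Ah)+2^{-b-1}e_{j+b}(h).$$

Multiply by $2^{-j}$ and sum over $j\ge J$. The last term contributes at most half of the left side, which is finite. Hence

$$\sum_{j\ge J}2^{-j}e_j(h)\le2\Phi_J(Ah).$$

Suppose that $|\phi|\le2^{-J}$ and ${\rm Lip}(\phi)\le1$, and let $\phi_j$ be the mollification of $\phi$ at scale $2^{-j}$. Then $\phi=\phi_J+\sum_{j>J}(\phi_j-\phi_{j-1})$, with $|\phi_J|_J\le C2^{-J}$ and $|\phi_j-\phi_{j-1}|_j\le C2^{-j}$. Consequently

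$$\|\nu-\mu\|_{(J)}\le C\,\Phi_J(A\nu-A\mu)\qquad\text{for all }\mu,\nu\in\mathcal M(s,L). \tag{10}$$

We finish with a minimum distance estimator, as in Yatracos (1985). Each $\Psi_j$ is finite, so $\mathcal M(s,L)$ is totally bounded in the pseudometric $\Phi_J(A\nu-A\mu)$. Let $\tilde\mu_J$ minimise $\Phi_J(Y-A\nu)$ over a finite $\varepsilon_{s,J}$-net of this class. By the triangle inequality,

$$\Phi_J(A\tilde\mu_J-A\mu)\le2\Phi_J(Y-A\mu)+\varepsilon_{s,J}.$$

By (5) and a union bound, $\mathbb E\,n_j(Y-A\mu)\le C\min\{1,(\tau2^{js})^{1/2}\}$. The claim now follows from (10). ∎

**Proof of Theorem 1.** The upper bound is Proposition 2 with $J=0$.

For the lower bound, consider $N$ independent Poisson counts with means $x_k/\tau$, where

$$x_k=\frac{1+\epsilon\omega_k}{2N},\qquad \omega\in\{0,1\}^N,\qquad \epsilon=\min\{1,(\tau N)^{1/2}\}.$$

Changing one $\omega_k$ gives a Kullback–Leibler divergence of at most $\epsilon^2/(2N\tau)\le1/2$. By Assouad's lemma (Tsybakov, 2009), every estimator satisfies

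$$\max_\omega\mathbb E\|\hat x-x\|_1\ge c\min\{1,(\tau N)^{1/2}\}. \tag{11}$$

The product of $d$ copies of the two-piece Cantor set with ratio $2^{-d/s}$ is $(s,L_0)$-thin. For each $\eta\le1$, it contains $N\ge c\eta^{-s}$ points $u_k$ at mutual distances at least $\eta$. Take $\mu=\sum_kx_k\delta_{u_k}$. If the emission points are observed, the counts at the $u_k$ are sufficient.

The functions $\phi_k(u)=(\eta/2-|u-u_k|)_+$ satisfy $\mu(\phi_k)=\eta x_k/2$ and $\sum_k|h(\phi_k)|\le\|h\|_{\rm BL}$. By (11), the risk is at least $c\eta\min\{1,(\tau\eta^{-s})^{1/2}\}$. Take $\eta=1$ and $\eta=\tau^{1/s}$. ∎

For Theorem 2 we need a function of the line that is close to $\phi(U_i)$ and nearly unbiased. Write $\Omega_j^+(T)=2^{-j}\Omega(S_j(T)^+)$. These sets decrease as $j$ increases.

**Lemma 3.** *Assume (1), and let $s<d-1$ and $0<\epsilon\le1$. There is an integer $j$, depending only on $\epsilon,d,s,L,\Lambda$, with the following property. For every $\phi$ with $|\phi|_0\le1$ and every nonempty $(s,L)$-thin set $T$, there are functions $\psi$ and $r$ with $|\psi|\le2$, $|r|\le\epsilon$ and ${\rm Lip}(r)\le\epsilon$, such that for all $u\in\Omega_j^+(T)$,*

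$$\phi(u)=A^*\psi(u)+r(u),\qquad \int[\psi(\ell(u,\theta))-\phi(u)]^2\,\pi(d\theta)\le\epsilon^2.$$

**Proof.** Fix a level $i$. Put $S=S_i(T)^+$ and $v=2^iu$, and define

$$m_k=(1+|P_\theta(v-k)|^2)^{-d/2},\qquad \psi_0(\ell(u,\theta))=\frac{\sum_{k\in S}\phi(2^{-i}k)\,m_k}{\sum_{k\in S}m_k}.$$

Then $|\psi_0|\le1$.

Suppose that $v$ is within distance one of $\Omega(S)$, so that $\sum_km_k\ge c$. The derivatives of $m_k$ in $v$ of order at most two are bounded by $Cm_k$. The function $\phi(2^{-i}k)-\phi(2^{-i}v)$ and its derivatives of order at most two are bounded by $C2^{-i}(1+|v-k|)$. Therefore $\psi_0(\ell(u,\theta))-\phi(u)$ and its derivatives in $v$ of order at most two are bounded by

$$C2^{-i}\sum_{k\in S}(1+|v-k|)\,m_k.$$

By (1) and (6), $\int m_k\,d\pi\le C(1+|v-k|)^{1-d}$. The set $S$ is $(s,C)$-thin and has diameter at most $C2^i$. The $\pi$-mean of the last display is thus at most

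$$C2^{-i}\sum_{l=0}^{i}2^{l(1-\kappa)}=:\eta_i,$$

and $\eta_i\to0$ as $i\to\infty$.

Multiplying $\phi-A^*\psi_0$ by a smooth cutoff at scale $2^{-i}$, we obtain $r_0$ with $|r_0|_i\le C\eta_i$ and $\phi=A^*\psi_0+r_0$ on $\Omega_i^+(T)$. On that set we also have $\int[\psi_0(\ell(u,\theta))-\phi(u)]^2\,\pi(d\theta)\le2\eta_i$.

Now apply Proposition 1 to $r_0$, then to the resulting remainder, and so on, $n$ times in all. Use the sets $S_l(T)^+$ at the levels $l=i,i+b,\dots,i+(n-1)b$, and put $j=i+nb$. This gives

$$r_0=A^*\psi_1+r\ \text{ on }\Omega_j^+(T),\qquad |\psi_1|\le C\eta_i,\qquad |r|_j\le C\eta_i2^{-n(b+1)},$$

with $C$ independent of $n$. In particular, $\sup|r|+{\rm Lip}(r)\le C\eta_i2^{i-n}$. Take $\psi=\psi_0+\psi_1$, and choose first $i$ and then $n$ large enough. ∎

**Proof of Theorem 2.** First fix $s<\min(2,d-1)$ and $L$. All bounds below are uniform over $\mu\in\mathcal M(s,L)$.

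*Step 1: locating the support.* Fix $\epsilon$ and the corresponding $j$ from Lemma 3. Assign each emission independently to a pilot sample with probability $q=\tau^{1/4}$. This splits the data as $Y=Y'+Y''$ and $\mu_\tau=\mu_\tau'+\mu_\tau''$, where the pilot part $(Y',\mu_\tau')$ is independent of the rest.

Choose one nonempty $(s,L)$-thin set $T$ for each of the finitely many possible values of $S_j(T)$. Let $\hat T$ be the first of these for which every pilot line meets $2^{-j}\Omega(S_j(T))$. Such a set exists, because the support of $\mu$ is thin.

Let $v(T)=\mu(D\setminus\Omega_j^+(T))$. By (3), a given $T$ is eligible with probability at most $\exp\{-qv(T)/(2\tau)\}$. Hence

$$\mathbb E\,v(\hat T)\le\sum_Tv(T)\,e^{-qv(T)/(2\tau)}\le C_j\,\tau^{3/4}. \tag{12}$$

*Step 2: one functional.* Let $|\phi|_0\le1$, and let $\psi$ and $r$ be given by Lemma 3 for $\hat T$. With $\tilde\mu_0$ from Proposition 2, put

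$$\hat\beta=Y''(\psi)+\tilde\mu_0\big((1-q)r+q\phi\big).$$

Then

$$\begin{aligned}\hat\beta-\mu_\tau(\phi)={}&\big[Y''(\psi)-\mu_\tau''(\phi)-(1-q)\mu(A^*\psi-\phi)\big]+(1-q)\,\mu(A^*\psi+r-\phi)\\&+(\tilde\mu_0-\mu)\big((1-q)r+q\phi\big)-\big[\mu_\tau'(\phi)-q\mu(\phi)\big].\end{aligned}$$

We bound the four terms in turn.

- Given the pilot sample, the first is a centred Poisson sum with variance at most $\tau[\epsilon^2+9v(\hat T)]$.
- The second is at most $4v(\hat T)$ in absolute value.
- The third is at most $C(\epsilon+q)\|\tilde\mu_0-\mu\|_{\rm BL}$ in absolute value.
- The fourth is centred, with variance at most $q\tau$.

By (12) and Proposition 2,

$$\limsup_{\tau\to0}\ \sup_\mu\ \tau^{-1/2}\,\mathbb E|\hat\beta-\mu_\tau(\phi)|\le C\epsilon. \tag{13}$$

Averaging $\hat\beta$ over the random split preserves (13), so we may take it to be a function of $Y$.

*Step 3: all functionals.* Fix $J$. Choose finitely many functions $\phi_l$, with ${\rm Lip}(\phi_l)\le1$ and $|\phi_l|_0<\infty$, such that each $\phi$ with $|\phi|\le1$ and ${\rm Lip}(\phi)\le1$ is within $2^{-J}$ of some $\phi_l$ on $D$. Then, for signed measures on $D$,

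$$\|h\|_{\rm BL}\le\max_l|h(\phi_l)|+2\|h\|_{(J)}.$$

Let $\hat\beta_l$ be the estimator of Step 2 for $\phi_l$, after rescaling. Put

$$F(\nu)=\max_l|\nu(\phi_l)-\hat\beta_l|+2\|\nu-\tilde\mu_J\|_{(J)}.$$

Let $\hat\mu$ minimise $F$ to within $\tau$ over a countable set that is dense, in $\|\cdot\|_{\rm BL}$, among the finite nonnegative measures on $D$. Since $F$ is continuous,

$$\|\hat\mu-\mu_\tau\|_{\rm BL}\le F(\hat\mu)+F(\mu_\tau)\le2F(\mu_\tau)+\tau.$$

By (9), (13) and Proposition 2,

$$\limsup_{\tau\to0}\ \sup_\mu\ \tau^{-1/2}\,\mathbb E\|\hat\mu-\mu_\tau\|_{\rm BL}\le C_J\,\epsilon+C2^{-J(1-s/2)}.$$

The right side can be made arbitrarily small by choosing first $J$ and then $\epsilon$.

*Step 4: removing the dependence on $s$ and $L$.* Take $s_n$ strictly increasing to $\min(2,d-1)$, and $L_n\uparrow\infty$. Step 3 gives estimators $\hat\mu^{(n)}$ and numbers $\tau_n\downarrow0$ such that $\mathbb E\|\hat\mu^{(n)}-\mu_\tau\|_{\rm BL}\le\sqrt\tau/n$ on $\mathcal M(s_n,L_n)$ for $\tau\le\tau_n$. Use $\hat\mu^{(n)}$ when $\tau_{n+1}<\tau\le\tau_n$. Each class in the theorem is contained in $\mathcal M(s_n,L_n)$ for all large $n$. ∎

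### A.3 Proofs of the results in Section 5

We need an elementary bound for the gamma distribution. Let $z_1,\dots,z_p$ be independent gamma variables with shape $1/p$ and rate one. Their density is at least $1/(2e^2p)$ on $(0,2]$, and any partial sum is stochastically smaller than a standard exponential variable. So if $|S|=N$, $0\le x_k\le1$ and $0<t\le1$, then

$$\mathbb P\Big\{x_k\le z_k\le x_k+t\ \text{ for }k\in S,\ \ \sum_{k\notin S}z_k\le t\Big\}\ge\Big(\frac t{2e^2p}\Big)^N\frac t2. \tag{14}$$

**Proof of Theorem 3.** Dilate so that the pixels are the cubes $Q_k$, and extend $x$ and $z$ by zero outside $G$.

*Part 1.* Fix a smooth function $\chi\ge0$, supported in the interior of $Q_0$, with $|\chi|_0\le1$ and integral $2c_1>0$. For $\omega\in\{-1,1\}^{S^+}$, apply Proposition 1 to the set $S^+$ and the function $\sum_k\omega_k\chi(\cdot-k)$, with $b$ so large that $2^{-b-1}\le c_1$. We obtain $\psi_\omega$, bounded by a constant $H$, with

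$$\omega_k\int_{Q_k}A^*\psi_\omega(u)\,du\ge c_1,\qquad k\in S^+.$$

Let $\psi_*$ be the indicator of the lines that miss $\Omega(S)$. Then $Ax(\psi_*)=0$, and (3) gives $Az(\psi_*)\ge\frac12\sum_{k\notin S^+}z_k$ for $z\ge0$.

Let $\Psi$ consist of the functions $[\psi_\omega+2(H+c_1)\psi_*]/c_1$. It has at most $2^{CN}$ members, all bounded by $C$. Taking $\omega$ to be the signs of $z-x$ on $S^+$ gives

$$\|z-x\|_1\le\max_{\psi\in\Psi}(Az-Ax)(\psi), \tag{15}$$

which proves part 1.

*Part 2.* We use (15) in the testing argument of Ghosal et al. (2000). Let $t=C_1\sqrt{\tau\Delta}$ with $C_1$ large. We may assume that $t\le1$. Put

$$\mathcal E=\Big\{\max_{\psi\in\Psi}(Y-Ax)(\psi)\le t\Big\}.$$

By (5), $\mathbb P_x(\mathcal E^c)\le2^{CN}e^{-ct^2/\tau}\le\tau$.

Suppose that $r=\|z-x\|_1\ge2t$, and let $\psi$ attain the maximum in (15). On $\mathcal E$ we have $(Az-Y)(\psi)\ge r/2$. Since $\|z\|_1\le1+r$, inequality (5) gives

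$$\mathbb P_z(\mathcal E)\le\exp\{-cr^2/[\tau(1+r)]\}\le e^{-ct^2/\tau}.$$

For $z$ in the set $\mathcal B=\{z\ge x,\ \|z-x\|_1\le2\tau N\}$, the likelihood ratio of $z$ to $x$ is at least $e^{-2N}$. By Fubini's theorem,

$$\mathbb E_x\big[\mathbf 1_{\mathcal E}\,\Pi(\|z-x\|_1\ge2t\mid Y)\big]\le e^{2N}\,\Pi(\mathcal B)^{-1}e^{-ct^2/\tau}\le\tau.$$

The first claim now follows from (2). For the gamma prior, (14) with $t=\tau$ gives $\Delta\le CN\log(p/\tau)$.

*Part 3.* If the emission points are observed, the pixel counts are sufficient, and (11) applies. ∎

**Proof of Theorem 4.** Put $\lambda=\log(1/\tau)$ and $\Delta=\delta^{-s}\lambda^{d+1}$. Let $\varphi_\delta$ be the density of $\mathcal N(0,\delta^2I_d)$.

*Step 1: a coupling.* Write $U_i'=U_i+\delta\xi_i$. Given $\tilde Y$, draw from the posterior distribution the emission point $Z_i$ and the displaced point $Z_i'\in\tilde\ell_i$ belonging to each line. Independently, take $\nu_0\sim\Pi$ and standard exponential variables $E_i$. Put

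$$\nu=\frac\tau{1+\tau}\Big(\nu_0+\sum_iE_i\delta_{Z_i}\Big),\qquad \nu'=\frac\tau{1+\tau}\Big(\nu_0+\sum_iE_i\delta_{U_i}\Big).$$

Given the emission points, the posterior is a gamma process with rate $1+1/\tau$, whose shape measure is Lebesgue measure plus a unit atom at each point (Lo, 1982). Hence $\nu\sim\Pi(\cdot\mid\tilde Y)$ and $\nu'\sim\Pi(\cdot\mid\mu_\tau)$.

The measure $\tau\sum_iE_i\delta_{U_i}$ has mean $\mu(Q)$ and variance $2\tau\mu(Q)$ on a set $Q$. The proof of (9) therefore gives $\mathbb E\|\nu'-\mu\|_{\rm BL}\le C\varepsilon_s(\tau)$. Both claims will follow from

$$\tau\,\mathbb E\sum_i|Z_i-U_i|\le Cr_{\tau,\delta}. \tag{16}$$

The left side is at most $\sqrt d$, so we may assume that $\delta\lambda\le1$.

*Step 2: prior mass.* We match moments locally, as in Ghosal and van der Vaart (2007). Cover the support of $\mu$ by at most $C\delta^{-s}$ disjoint cubes of side at most $\delta$, and let $m=\lceil\lambda\rceil$. By Carathéodory's theorem, in each cube we can replace $\mu$ by a measure on $D$ with at most $m^d+1$ atoms in that cube and the same moments of degree less than $m$. Call the resulting measure $\bar\mu$. It has at most $n=\lceil C\delta^{-s}\lambda^d\rceil$ atoms.

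The $L^2$ norm of the Hermite polynomials gives $\|(v\cdot\nabla)^m\varphi_\delta\|_{L^1}\le(|v|/\delta)^m\sqrt{m!}$. By Taylor's formula,

$$\|(\bar\mu-\mu)*\varphi_\delta\|_{L^1}\le2d^{m/2}/\sqrt{m!}\le\tau^2.$$

Partition $D$ into congruent cubes with side between $\tau^3/2$ and $\tau^3$. Apply (14) to their masses, with $x$ the vector of $\bar\mu$-masses and $t=\tau^2/n$. Since $\log n\le C\lambda$, this gives a set $\mathcal B$ of measures with $\Pi(\mathcal B)\ge e^{-C\Delta}$.

Moving a unit mass inside one of these cubes changes its convolution with $\varphi_\delta$ by at most $C\tau^3/\delta\le C\tau^2$ in $L^1$. So $\|(\nu-\mu)*\varphi_\delta\|_{L^1}\le C\tau^2$ for every $\nu\in\mathcal B$. The data under $\nu$ and under $\mu$ can then be coupled to differ with probability at most $C\tau$. Averaging over $\mathcal B$ gives, for every function $F$ of $\tilde Y$ with values in $[0,1]$,

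$$\mathbb E_\mu F\le C\tau+e^{C\Delta}\int\mathbb E_\nu F\ \Pi(d\nu). \tag{17}$$

*Step 3: few points are placed away from the support.* Choose $j\ge0$ with $\delta\lambda\le2^{-j}<2\delta\lambda$. Let $S$ be the set of lattice points within $\ell^\infty$ distance one of $S_j({\rm supp}\,\mu)$. It is $(s,C)$-thin. Put $\Omega=2^{-j}\Omega(S)$ and $\Omega^+=2^{-j}\Omega(S^+)$.

Let $\mathcal E$ be the event that there are at most $2/\tau$ lines and that all of them meet $\Omega$. We have $\mathbb P(|\xi_i|>\lambda)\le\tau^2$. So under $\mu$, with probability at least $1-C\tau$, all the displacements $|U_i'-U_i|$ are at most $2^{-j}$ and $\mathcal E$ holds.

Call an index $i$ *bad* if $Z_i'\notin\Omega^+$ or $|Z_i'-Z_i|>2^{-j}$. Consider the joint law in which the source is drawn from $\Pi$. Under this law, $(Z_i,Z_i',\tilde\ell_i)_i$ is distributed as $(U_i,U_i',\tilde\ell_i)_i$.

By (3), the probability that $\mathcal E$ holds and at least $k$ of the $Z_i'$ lie outside $\Omega^+$ is at most $2^{-k}$. The probability that $\mathcal E$ holds and at least $k$ displacements exceed $2^{-j}$ is at most $(2/\tau)^k\tau^{2k}\le2^{-k}$.

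Apply (17) to

$$F=\mathbf 1_{\mathcal E}\,\mathbb P(\text{at least }2k\text{ bad indices}\mid\tilde Y),\qquad k=\lceil C_1\Delta\rceil,$$

with $C_1$ large. It follows that under $\mu$ there are fewer than $2k$ bad indices with probability at least $1-C\tau$.

*Step 4: the remaining points.* Let $\varrho_i$ be the supremum of $|u-U_i'|$ over $u\in\tilde\ell_i\cap\Omega^+$, with $\varrho_i=0$ if this set is empty. If $i$ is not bad and $|U_i'-U_i|\le2^{-j}$, then

$$|Z_i-U_i|\le2^{1-j}+\min(\varrho_i,\sqrt d).$$

Lemma 1, applied to $S^+$, gives

$$\mathbb E[\min(\varrho_i,\sqrt d)\mid U_i']\le C\int_0^{\sqrt d}\min\{1,(2^jr)^{-\kappa}\}\,dr\le C(j+1)2^{-j\gamma}\le C\delta^\gamma\lambda^2.$$

These indices therefore contribute at most $C\delta^\gamma\lambda^2$ to the left side of (16).

Outside the exceptional events of Step 3, the bad indices contribute at most $C\tau\Delta$. The exceptional events have probability at most $C\tau$, and the number of lines is Poisson with mean at most $1/\tau$, so these events contribute at most $C\tau$. This proves (16). ∎

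### A.4 Proof of the result in Section 6

**Proof of Theorem 5.** We use the standard two-point method with matched moments. We may assume that $e$ is the last coordinate vector. The general case follows by rotating the construction and shrinking it into $D$, which changes $L$ and the distances by factors depending only on $d$.

Write $u=(u',u_d)$ and $\theta=(\theta',\theta_d)$. Fix a smooth probability density $g$ supported in $[0,1]^{d-1}$. Let $g_m$ be the $m$-fold convolution of $m^{d-1}g(m\,\cdot)$, which is also supported in $[0,1]^{d-1}$. Placing one derivative on each factor gives

$$\|(v\cdot\nabla)^mg_m\|_{L^1}\le(C|v|m)^m.$$

Take $m+1$ points in an interval $[0,h]$, $h\le1$, at mutual distances at least $\eta$. Some nonzero signed measure on these points annihilates all polynomials of degree less than $m$. After normalisation, its positive and negative parts are probability measures $\nu_+$ and $\nu_-$ with disjoint supports and equal moments of degree less than $m$.

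Put $\mu_\pm=g_m(u')\,du'\otimes\nu_\pm$. The test function $\min\{1,{\rm dist}(u_d,{\rm supp}\,\nu_-)\}$ shows that $\|\mu_+-\mu_-\|_{\rm BL}\ge\eta$.

Given $\theta$, a line is determined by its intersection with $\{u_d=0\}$. Under $\mu_\pm$, this intersection has density

$$y\mapsto\int g_m(y+tv)\,\nu_\pm(dt),\qquad v=\theta'/\theta_d.$$

By (4), $|v|\le1/c_0$. Taylor's formula in $t$ gives

$$\|A\mu_+-A\mu_-\|_{\rm TV}\le\frac{2h^m}{m!}\Big(\frac{Cm}{c_0}\Big)^m\le2(C_1h)^m,$$

where $C_1\ge1$ depends only on $d$ and $c_0$. If the right side is at most $\tau/2$, the two data sets can be coupled to coincide with probability at least $1/2$. Every estimator then has risk at least $\eta/4$ at one of $\mu_\pm$.

For part 1, take $h=1/(2C_1)$ and $m=\lceil\log_2(4/\tau)\rceil$. Choose the points in a self-similar Cantor set $T\subset[0,h]$ of dimension $s-d+1$, or in $T=[0,h]$ if $s=d$. This can be done with $\eta\ge cm^{-1/(s-d+1)}$. Both measures are supported in $[0,1]^{d-1}\times T$, which is $(s,L_0)$-thin.

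For part 2, take $h=(\tau/4)^{1/m}/C_1$ and equally spaced points, so that $\eta=h/m$. Both measures are supported in a union of $m+1$ parallel sections of $D$, which is $(d-1,L_0m)$-thin. ∎
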